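\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nm}{N_{\max}}
\newcommand{\rmax}{\rho_{\max}}
\newcommand{\CR}{C^{\mathrm{R},*}}

\begin{document}

\title{Learn from the Ages: Cube-Root Minimax Excess AoI over Randomized Scheduling in Bandwidth-Limited Collaborative Perception}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In collaborative perception, a base station broadcasts $K$ of $B$ road areas per slot to vehicles that cannot see them, and learns the traffic statistics from reports delayed by $d$ slots. Ma et al.\ measure the cost of learning by the cumulative excess age of information (AoI) over the best stationary randomized policy. Under excitation and regularity assumptions, they bound it by order $K\sqrt{T\log(BT)}$ for their LocMW policy. We determine how far this rate can be lowered in the worst case. Consider all instances with at most $\Nm\ge3$ users per area, staying probabilities at most $\rmax<1$, and arbitrary dependence between areas. For $K\le B/2$ and horizons $T$ above a constant times $(B/K)^{2+3/d}$, the minimax excess is
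\[
\Theta\Big(\Nm\big[(K^2BT)^{1/3}+K\min\{d,T\}\big]\Big),
\]
with constants depending only on $\rmax$. The upper bound holds for all $T$ and all $K<B$ without the excitation and regularity assumptions. It is attained by a policy that learns from the reported ages, although every broadcast erases the evidence they carry. LocMW, which learns from head counts, has worst-case excess $\Omega(K\sqrt{T\log(B/K)})$ as $T\to\infty$ when $B\ge4K$. The cube-root and square-root lower bounds use instances that depend on $T$, in which vehicles regain sight quickly.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{vehicle} cannot sense what lies behind a truck or a building. In infrastructure-assisted collaborative perception (CP), a base station (BS) fills these gaps by broadcasting its own view. Only a few areas fit into each slot, so the BS has to choose among them. The age of information (AoI) measures how stale these choices leave the vehicles.

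Ma \textit{et al.}~\cite{ma} recently gave a model of this problem in which a vehicle also refreshes itself by regaining sight of an area. The rates at which vehicles lose and regain sight are unknown. Their policy, LocMW, estimates these rates by regressing each head count on the previous one, and inserts the estimates into a Max-Weight index. They compare its AoI over $T$ slots with that of the best stationary randomized policy. Assuming persistent excitation and a Lipschitz condition on the index, they bound the excess by a term of order $K\sqrt{T\log(BT)}$, plus a remainder that is logarithmic in their proof \cite[Theorem~5]{ma}. They give no lower bound on the excess.

A square-root rate is often optimal in online learning, but three features of this model make the true rate unclear. First, the benchmark can be beaten, by spacing updates evenly or by reacting to reports, so a learner may earn back what it loses. Second, the benchmark is the minimum of a strictly convex function, which suggests a faster rate, but the curvature vanishes when local sensing is effective. Third, a broadcast and local sensing leave a vehicle with the same age. After a broadcast, the ages no longer distinguish vehicles that stayed blind from vehicles that have just lost sight. We therefore ask:
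\begin{itemize}
\item \textbf{Q1.} \textit{What is the smallest excess AoI that a policy can guarantee over all instances?}
\item \textbf{Q2.} \textit{Does LocMW attain it, and if not, which policy does?}
\end{itemize}

We answer both questions for instances with at most $\Nm\ge3$ users per area and staying probabilities at most $\rmax<1$. Our contributions are the following.
\begin{itemize}
\item For $K\le B/2$ and $T$ above a constant times $(B/K)^{2+3/d}$, every policy has excess $\Omega(\Nm[(K^2BT)^{1/3}+K\min\{d,T\}])$ on some instance (Theorem~\ref{thm:lb}). If the areas must be independent, the cube-root term persists for large $T$, up to a factor $\log^{2/3}(B/K)$ (Proposition~\ref{prop:ind}).
\item For fixed $B\ge4K$ and $T\to\infty$, the worst-case excess of LocMW is $\Omega(K\sqrt{T\log(B/K)})$. This holds with independent areas and head counts whose variance is bounded away from zero (Theorem~\ref{thm:locmw}).
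\item We design the Age-Report Barrier (ARB) policy, whose excess is $O(\Nm[(K^2BT)^{1/3}+K\min\{d,T\}])$ for all $T$ and all $K<B$ (Theorem~\ref{thm:ub}). It uses the same reports as LocMW and needs neither excitation nor a Lipschitz condition. It matches the lower bound in $T$, $B$, $K$, $d$ and $\Nm$, with no logarithmic gap.
\end{itemize}
The lower bounds are minimax statements. Their instances are chosen after the horizon, and we do not claim that the excess must grow on any one fixed instance.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} states the problem. Section~\ref{sec:char} gives two facts that underlie the analysis. Sections~\ref{sec:lb} and~\ref{sec:locmw} prove the lower bounds for all policies and for LocMW. Section~\ref{sec:arb} presents and analyzes ARB, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}
\subsection{Age of Information and Collaborative Perception}
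Kadota \textit{et al.}~\cite{kadota} analyzed randomized and Max-Weight AoI scheduling with known parameters. For unknown channel reliabilities, Fatale \textit{et al.}~\cite{fatale} obtained logarithmic regret on a fixed instance, and Atay \textit{et al.}~\cite{atay} obtained bounded regret under stochastic packet arrivals. Wang \textit{et al.}~\cite{wang} proved bounds of order $T^{2/3}$, up to logarithms, for drifting channels with a fixed variation budget. The receivers in these works are fixed and do not sense. In CP, Zhu \textit{et al.}~\cite{zhu} scheduled regions for timeliness by Lyapunov optimization. The closest work is that of Ma \textit{et al.}~\cite{ma}, from which we take the model, the benchmark and the excess metric. We know of no other bound for this metric.

\subsection{Learning to Allocate Updates}
Upadhyay \textit{et al.}~\cite{crawl} learned web-crawling rates for an objective of the same rational form as ours. They showed that the loss is quadratic in the estimation error, and obtained $O(\sqrt T)$ regret when the change rates are bounded away from zero. We use the same quadratic sensitivity, but must allow the curvature to vanish. Kolobov \textit{et al.}~\cite{kolobov} applied mirror descent with a logarithmic barrier to cache refreshing and obtained adversarial regret $O(T^{2/3})$. For budget allocation with censored feedback, Bachoc \textit{et al.}~\cite{bachoc} gave square-root worst-case bounds and polylogarithmic bounds in a favorable regime. Montanari \textit{et al.}~\cite{montanari} proved a lower bound for a related allocation problem using rates that may vanish with the horizon, as ours do.

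Our tools are known ones: the two-point method \cite{tsybakov}, the logarithmic barrier, and a bias inversely proportional to the sampling probability, as in Exp3.P \cite{auer} but with a pessimistic sign. The new steps are a bound on what any adaptive policy can earn back (Lemma~\ref{lem:hard}) and a contraction that controls exploration uniformly in the curvature (Theorem~\ref{thm:ub}).

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{System Model}
There are $B$ areas, of which at most $K$ can be broadcast in a slot, where $1\le K<B$. We write $u_b(t)=1$ if area $b$ is broadcast in slot $t$, and $u_b(t)=0$ if it is \emph{skipped}. The \emph{users} of area $b$ are the vehicles that need it and cannot see it. Their number $N_b(t)$ is the \emph{head count}. They are numbered in order of arrival, their ages are $a_{b,i}(t)\ge1$, and $A_b(t)=\sum_i a_{b,i}(t)$.

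\textbf{Traffic.} Let $X_{b,i}(t)\in\{0,1\}$ indicate that user $i$ stays until slot $t+1$. A staying user has age $1$ after a broadcast and otherwise ages by one slot. In addition, $\omega_b(t+1)$ new users arrive with age $1$. Thus
\begin{align}
N_b(t+1)&=\sum_{i=1}^{N_b(t)}X_{b,i}(t)+\omega_b(t+1),\label{eq:N}\\
A_b(t+1)&=N_b(t+1)+(1-u_b(t))\sum_{i=1}^{N_b(t)}X_{b,i}(t)\,a_{b,i}(t).\label{eq:A}
\end{align}
We fix the initial condition by taking the system to be empty in slot $0$.

An \emph{instance} is a law of the traffic $(X,\omega)$, unaffected by the schedule, with two properties. First, $N_b(t)\le\Nm$ always. Second, given all earlier traffic, $X_{b,i}(t)$ has mean $\rho_b\in(0,\rmax]$ and $\omega_b(t+1)$ has mean $\mu_b\ge0$. No independence is required within or between areas. This covers the autoregressive demand with dependent thinning of \cite{ma}. We put
\[
\lambda_b=\frac{\mu_b}{1-\rho_b},\qquad w_b=\lambda_b\rho_b,\qquad L=\frac1{1-\rmax}.
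\]
Then $\E N_b(t)=\lambda_b(1-\rho_b^t)$, and hence $\lambda_b\le\Nm$.

\textbf{Delayed Reports.} A policy chooses $u(t)$ from private randomness and the reports $\{N_b(\tau),A_b(\tau):\tau\le t-d\}$ of all areas, where $d\ge1$. It may know $B,K,d,T,\Nm$ and $\rmax$, but not the instance.

\subsection{Problem Formulation}
A stationary randomized policy skips area $b$ with probability $x_b$, independently over time. Its long-run sum AoI is \cite[Section~VI]{ma}
\[
F(x)=\sum_bF_b(x_b),\qquad F_b(y)=\frac{\lambda_b}{1-\rho_by}.
\]
Let $x^*$ minimize $F$ over $\mathcal X=\{x\in[0,1]^B:\sum_b(1-x_b)=K\}$, and let $\CR=F(x^*)$. The cumulative excess AoI of \cite{ma} and its minimax value are
\[
R_T=\Big[\sum_{t=1}^T\sum_b\E A_b(t)-T\CR\Big]^+,\qquad
R_T^*=\inf_{\text{policy}}\ \sup_{\text{instance}}R_T .
\]
Throughout, $c$ and $C$ denote positive constants that depend only on $\rmax$ and may change from line to line.

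\section{Characterization of Cumulative Excess AoI}\label{sec:char}
The marginal cost of skipping area $b$ is
\[
g_b(y)=F_b'(y)=\frac{w_b}{(1-\rho_by)^2}.
\]
The first fact we need is a finite-horizon form of \cite[Proposition~1]{ma}.

\begin{lemma}\label{lem:id}
Under every policy, $\E A_b(t)\le F_b(1)$ for all $t$, and
\begin{equation}\label{eq:id}
\sum_{t=1}^T\E A_b(t)=TF_b(1)-\frac{\rho_b}{1-\rho_b}\sum_{t=1}^T\E[u_b(t)A_b(t)]-E_b
\end{equation}
with $0\le E_b\le2g_b(1)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:id}.
\end{IEEEproof}

The second fact concerns curvature. Since $F_b''(y)=2\lambda_b\rho_b^2/(1-\rho_by)^3\ge2w_b^2/\Nm$, Taylor expansion at $x\in\mathcal X$ gives
\begin{equation}\label{eq:curv}
\Delta(x)\triangleq F(x)-\CR\le\sum_b\Big[g_b(x_b)(x_b-x_b^*)-\frac{w_b^2}{\Nm}(x_b-x_b^*)^2\Big].
\end{equation}

\textbf{Insights:} \textit{The following heuristic explains the exponent. Let the head counts be of order one and let $\rho$ be small. An update is worth about $\rho$, and the curvature is about $\rho^2$. An error $e$ in the value of an update therefore costs about $\min\{e,e^2/\rho^2\}$ per slot. In a skipped area, a staying user is a rare event that shows in the ages, so $n$ skips give $e\approx\sqrt{\rho/n}$. The cost is then largest at $\rho\approx n^{-1/3}$, where it is $n^{-2/3}$, and this sums to $T^{1/3}$. Regression on head counts gives only $e\approx1/\sqrt n$.}

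\section{Lower Bound on Cumulative Excess AoI}\label{sec:lb}
\subsection{Hard Instances}
In a \emph{lottery instance}, $\omega_b(t)$ equals $2$ with probability $q$ and $1$ otherwise, independently over areas and slots. Each area is attached to a \emph{lottery}. This is an i.i.d.\ sequence $J(t)\in\{0,1,2,3\}$ that takes each nonzero value with probability $\rho_b\le1/3$, and we set
\[
X_{b,i}(t)=\mathbf 1\{J(t)=i\}.
\]
Areas with the same $\rho_b$ may share a lottery. Distinct lotteries are independent of each other and of the arrivals. At most one user stays in each area, so $1\le N_b(t)\le3$ for $t\ge1$. Since $A_b(t)\ge1$, \eqref{eq:A} gives
\begin{equation}\label{eq:skip}
\sum_{t=1}^T\E A_b(t)\ge T\lambda_b-\frac{\lambda_b\rho_b}{1-\rho_b}+\rho_b\sum_{t=1}^{T-1}\Pr\{u_b(t)=0\}.
\end{equation}

For a set $\mathcal G$ of areas, let $\phi_{\mathcal G}=\frac1{TK}\sum_{t\le T}\sum_{b\in\mathcal G}u_b(t)$ be the share of the bandwidth that it receives. The next lemma weighs the loss from serving the wrong areas against everything that a policy can gain over the benchmark.

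\begin{lemma}\label{lem:hard}
Let $p=K/B\le1/2$, $q=p^2$, $r\le\min\{\rmax,1/1200\}$ and $\epsilon=200pr^2$. Consider a lottery instance with $\rho_b=r$ on a set $\mathcal G$ of at least $\lfloor B/2\rfloor$ areas, and $\rho_b=r-\epsilon$ elsewhere. Suppose that either (a) there are only two lotteries and $(2r)^d\le p$, or (b) $r\le p^2$. Then every policy satisfies
\[
R_T\ge TKpr^2\big[200(1-\E\phi_{\mathcal G})-42\big]-4Br .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:hard}.
\end{IEEEproof}

We choose $r$ through the parameter $\kappa=T\epsilon^2/r$, so that $r=(\kappa/(40000p^2T))^{1/3}$. If $\E\phi_{\mathcal G}\le3/4$ and $Tp^2r\ge1$, the lemma yields
\begin{equation}\label{eq:kappa}
R_T\ge8TKpr^2-4Br\ge4TKpr^2\ge c\,\kappa^{2/3}(K^2BT)^{1/3}.
\end{equation}

\subsection{Bounds for All Policies}
\begin{theorem}\label{thm:lb}
There is a constant $C_0$, depending only on $\rmax$, such that if $\Nm\ge3$, $K\le B/2$ and $T\ge C_0(B/K)^{2+3/d}$, then
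\[
R_T^*\ge c\,\Nm\big[(K^2BT)^{1/3}+K\min\{d,T\}\big].
\]
\end{theorem}
\begin{IEEEproof}
Replace every user by $\lfloor\Nm/3\rfloor$ users that arrive and leave together. This multiplies the reports and the excess by the same known factor. It therefore suffices to take $\Nm=3$ and to prove the two terms separately.

For the first term, split the areas into groups $\mathcal G_1,\mathcal G_2$ of sizes $\lfloor B/2\rfloor$ and $\lceil B/2\rceil$, with one lottery each. Instance $\sigma\in\{1,2\}$ is that of Lemma~\ref{lem:hard} with $\mathcal G=\mathcal G_\sigma$ and $\kappa=1/32$. For large enough $C_0$, the condition on $T$ gives $r\le p^{1/d}\min\{\rmax,1/1200\}$. Hence case (a) applies, and $Tp^2r=\kappa/(40000r^2)\ge1$.

Let $\{\rho,\rho'\}=\{r,r-\epsilon\}$. The Kullback--Leibler divergence between lottery draws with these parameters equals that between Bernoulli variables with means $3\rho$ and $3\rho'$. It is at most
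\[
\frac{9\epsilon^2}{3\rho'(1-3\rho')}\le\frac{8\epsilon^2}r .
\]
The arrivals have the same law in both instances. So the two laws of all arrivals and draws over $T$ slots have divergence at most $16\kappa=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The schedule is the same function of these variables and of the private randomness in both instances, and $\phi_{\mathcal G_1}+\phi_{\mathcal G_2}\le1$. Therefore $\E_1\phi_{\mathcal G_1}+\E_2\phi_{\mathcal G_2}\le3/2$. One of the two terms is at most $3/4$, and \eqref{eq:kappa} applies to that instance.

For the second term, let $D=\min\{d,T\}$. We may assume $D\ge10$, since otherwise the first term dominates up to a constant. Fix two disjoint sets of $K$ areas. In each of two instances, one of the sets carries lottery traffic with $q=0$ and $\rho_b=r_0\triangleq\min\{\rmax,1/4\}$, and all other areas are empty. Then $\CR=\sum_b\lambda_b$. The first $D-1$ decisions have the same law in both instances. In one instance, the occupied areas are therefore skipped at least $K(D-1)/2$ times in expectation during these slots. By \eqref{eq:skip},
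\[
R_T\ge Kr_0\Big(\frac{D-1}2-2\Big)\ge\frac{Kr_0D}4 .
\]
This proves the theorem.
\end{IEEEproof}

In the instances for the cube-root term, each head count has conditional variance at least $q(1-q)$, whatever $T$ is. The difficulty thus does not come from excitation that fades with the horizon. The proof also remains valid if the BS can track individual users with delay $d$. We next show that sharing the lotteries accounts for at most a logarithmic factor.

\begin{proposition}\label{prop:ind}
Let $\Nm\ge3$ and $K\le B/2$. For all sufficiently large $T$, every policy has
\[
R_T\ge c\,\Nm\big(K^2BT/\ln^2(B/K)\big)^{1/3}
\]
on some instance whose areas have independent traffic.
\end{proposition}
\begin{IEEEproof}
As before, take $\Nm=3$. Give every area its own lottery. Form $\lfloor B/2\rfloor$ disjoint pairs of areas, and let $\mathcal G$ contain one member of each pair, chosen uniformly and independently. Set $\kappa=10^{-4}/\ln(1/p)$. For large $T$, case (b) of Lemma~\ref{lem:hard} applies and $Tp^2r\ge1$.

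Let $S_b$ count the nonzero draws of area $b$ in $T$ slots. Given all arrivals and draws, the posterior log-odds that $b$ rather than its partner $b'$ lies in $\mathcal G$ are $\theta(S_b-S_{b'})$, where
\[
0<\theta=\ln\frac{r(1-3r+3\epsilon)}{(r-\epsilon)(1-3r)}\le\frac{3\epsilon}r .
\]
Call the pair \emph{resolved} if $|S_b-S_{b'}|>r/(6\epsilon)$. In an unresolved pair, both posterior probabilities are at most $1/(1+e^{-1/2})<5/8$.

Given $\mathcal G$, the mean of $S_b-S_{b'}$ has absolute value $3T\epsilon=3\kappa r/\epsilon\le r/(12\epsilon)$, and its variance is at most $6rT$. By Bernstein's inequality, a pair is resolved with probability at most
\[
2\exp\Big(-\frac1{1728\kappa+8\epsilon/r}\Big).
\]
For large $T$ this is at most $2p^4\le p/4$, because $\epsilon/r\to0$. Each resolved pair contributes at most one update of $\mathcal G$ per slot. Averaged over $\mathcal G$, we obtain $\E\phi_{\mathcal G}\le\frac58+\frac1K\cdot\frac B2\cdot\frac p4=\frac34$. Hence \eqref{eq:kappa} applies to some $\mathcal G$.
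\end{IEEEproof}

\section{Lower Bound for the LocMW Policy}\label{sec:locmw}
We recall LocMW from \cite[Section~VII]{ma}. In slot $t$, it regresses $N_b(\tau)$ on $z_b(\tau)=(N_b(\tau-1),1)^\top$ over $2\le\tau\le t-d$, with ridge penalty $\zeta>0$. It projects the estimate $(\tilde\rho_b,\tilde\mu_b)$ onto $[0,\rmax]\times[0,\mu_{\max}]$, where $\mu_{\max}$ bounds the arrivals, to obtain $(\hat\rho_b,\hat\mu_b)$. It then propagates the last report through $d$ steps of the estimated mean dynamics. The last step is
\begin{equation}\label{eq:pred}
\hat A_b(t)=\hat\rho_b\big[(1-u_b(t-1))\hat A_b(t-1)+\hat N_b(t-1)\big]+\hat\mu_b .
\end{equation}
It broadcasts the $K$ areas with the largest indices
\[
W_b(t)=\frac{\hat\rho_b\hat A_b(t)}{1-\hat\rho_b+\hat\rho_b\hat\eta_b},
\]
where $\hat\eta_b\in[0,1]$ is an estimated optimal update probability.

\begin{theorem}\label{thm:locmw}
Fix $B\ge4K$, $d$, $\zeta$, $\Nm\ge3$ and $\mu_{\max}\ge2$. There are lottery instances, one for each large $T$, with independent areas and $q=1/2$, on which LocMW satisfies
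\[
\liminf_{T\to\infty}\frac{R_T}{\sqrt T}\ge c\,K\sqrt{\ln(B/K)} .
\]
\end{theorem}
\begin{IEEEproof}
Choose $h$ so that a standard normal variable exceeds $h$ with probability $K/(B-K)\le1/3$. Then $h\ge c\sqrt{\ln(B/K)}$. Let $\rho_b=h/\sqrt T$ on a set $\mathcal G$ of $K$ areas, and $\rho_b=1/T$ elsewhere. All areas have $\mu_b=\mu=3/2$. Always broadcasting $\mathcal G$ shows that $\CR\le\sum_b\lambda_b+O(1/T)$. By \eqref{eq:skip},
\begin{equation}\label{eq:locmw}
R_T\ge\frac h{\sqrt T}\sum_{b\in\mathcal G}\sum_{t=1}^{T-1}\Pr\{u_b(t)=0\}-O(1).
\end{equation}

Fix $s\in(0,1)$ and let $t=\lceil sT\rceil$. Put $\xi_b(\tau)=N_b(\tau)-\rho_bN_b(\tau-1)-\mu$ and $G_b=\zeta I+\sum_\tau z_b(\tau)z_b(\tau)^\top$. The error of the ridge estimate is
\[
G_b^{-1}\Big(\sum_\tau z_b(\tau)\xi_b(\tau)-\zeta(\rho_b,\mu)^\top\Big).
\]
Let $z_b'(\tau)=(\omega_b(\tau-1),1)^\top$ and $\Sigma=\E[z_b'z_b'^\top]$. Since $\Pr\{N_b(\tau)\ne\omega_b(\tau)\}\le3\rho_b\to0$, we have $G_b/t\to\Sigma$ in probability. For the same reason, $\sum_\tau z_b(\tau)\xi_b(\tau)$ differs from $\sum_\tau z_b'(\tau)(\omega_b(\tau)-\mu)$ by a martingale with second moment $O(t\rho_b)=o(t)$.

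The terms of the latter sum are bounded, stationary, 1-dependent martingale differences with covariance $\Sigma/4$, and their law does not depend on $T$. Also, $(\Sigma^{-1})_{11}=1/\operatorname{Var}\omega_b=4$. The central limit theorem now shows that the variables $\sqrt t(\tilde\rho_b-\rho_b)$ converge jointly in law to independent standard normal variables $\Gamma_b$, and that $(\hat\rho_b,\hat\mu_b)\to(0,\mu)$ in probability.

The last report has bounded mean, so the bracket in \eqref{eq:pred} is bounded in probability. Thus $\hat A_b(t)\to\mu$, while the denominator of $W_b(t)$ tends to $1$. Jointly over the areas,
\[
\sqrt t\,W_b(t)/\mu\ \Longrightarrow\ \big(\Gamma_b+h\sqrt s\,\mathbf 1\{b\in\mathcal G\}\big)^+ .
\]
For $b\in\mathcal G$, the limit is below $h$ with probability at least $1/2$. The number of areas outside $\mathcal G$ whose limit exceeds $h$ is binomial with mean $K$. An integer mean of a binomial law is also its median \cite{kaas}, so this number is at least $K$ with probability at least $1/2$. The two events are independent, and together they define an open set of index vectors on which $b$ is skipped. By the portmanteau theorem, $\liminf_T\Pr\{u_b(\lceil sT\rceil)=0\}\ge1/4$. Fatou's lemma in $s$ and \eqref{eq:locmw} give $\liminf_TR_T/\sqrt T\ge Kh/4$.
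\end{IEEEproof}

\section{Age-Report Barrier Policy}\label{sec:arb}
\subsection{The ARB Framework}
ARB runs in epochs $j=0,1,\dots$ and does not need to know $T$. Let $n_j=2^jd$. Epoch $j$ starts in slot $t_j$, where $t_0=1$ and $t_{j+1}=t_j+n_j+d$. It uses a vector $x^j\in\mathcal X$ of positive skip probabilities, beginning with $x_b^0=1-K/B$.

\textbf{\textit{Step 1. Randomized Scheduling:}} In every slot of epoch $j$, the BS draws $K$ areas afresh by systematic sampling \cite{madow}. It lays intervals of lengths $1-x_b^j$ end to end on $[0,K)$, shifts the integers by a uniform random offset, and broadcasts the areas whose intervals are hit. Area $b$ is then skipped with probability $x_b^j$.

\textbf{\textit{Step 2. Estimation from Age Reports:}} Define
\[
Y_b(t)=N_b(t)\,\frac{A_b(t+1)-N_b(t+1)}{A_b(t)},
\]
with $0/0=0$ here and below. Let $\mathcal F_t$ contain the traffic that determines the states through slot $t$ and the draws of the BS before slot $t$. By \eqref{eq:A},
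\begin{equation}\label{eq:Y}
0\le Y_b(t)\le N_b(t),\qquad\E[Y_b(t)\mid\mathcal F_t]=x_b^j\rho_bN_b(t).
\end{equation}
With sums over $t_j\le t<t_j+n_j$, the BS computes
\[
\hat\lambda_b=\frac1{n_j}\sum_tN_b(t),\qquad
\hat w_b=\frac1{n_jx_b^j}\sum_tY_b(t),\qquad
\hat\rho_b=\min\Big\{\frac{\hat w_b}{\hat\lambda_b},\rmax\Big\}.
\]
These use reports up to slot $t_{j+1}-d$, so they are available when the next epoch starts. The estimated marginal cost is $\hat g_b(y)=\hat w_b/(1-\hat\rho_by)^2$.

\textbf{\textit{Step 3. Barrier Allocation:}} With $\gamma_j=\Nm\big(B/(Kn_j^2)\big)^{1/3}$, the next vector is
\begin{equation}\label{eq:arb}
x^{j+1}=\arg\min_{y\in\mathcal X}\sum_b\Big[\frac{\hat w_by_b}{1-\hat\rho_by_b}+\frac{\gamma_jy_b}{4x_b^j}-\gamma_j\ln y_b\Big].
\end{equation}
The objective is strictly convex, and its minimizer has positive coordinates.

\begin{remark}
A broadcast makes $Y_b(t)=0$, so the BS must skip an area to learn from its ages. The logarithm in \eqref{eq:arb} forces it to do so. The linear term guards against the opposite danger: a rarely skipped area may look cheap by chance and then be skipped for a whole epoch.
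\end{remark}

\noindent\textbf{Computational Complexity.} Sampling and updating the sums take $O(B)$ operations per slot. Problem \eqref{eq:arb} is solved $O(\log T)$ times in total. It is separable with one coupling constraint, so it reduces to a search for a single multiplier.

\subsection{Performance Guarantee}
\begin{theorem}\label{thm:ub}
For every instance, every $1\le K<B$, and all $d,T\ge1$, ARB satisfies
\[
R_T\le C\,\Nm\big[(K^2BT)^{1/3}+K\min\{d,T\}\big].
\]
\end{theorem}

Giving each user the weight $1/\Nm$ divides $N_b,A_b,Y_b,\lambda_b,\mu_b,w_b,F$ and $\gamma_j$ by $\Nm$ and leaves the decisions unchanged. We use these units in the next two lemmas and in the proof of the theorem, so that $N_b(t)\le1$ and $\lambda_b\le1$.

The first lemma bounds the estimation error. Its asymmetry matters, because an additive term on the left could not be absorbed in the proof below.

\begin{lemma}\label{lem:est}
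Fix an epoch $j$ and let $m_b=n_jx_b^j$. There are random variables $Z_b\ge0$ with $\E[Z_b^4\mid\mathcal F_{t_j}]\le C$ such that, for all $y\in[0,1]$,
\[
-Z_b\sqrt{\frac{w_b}{m_b}}\le\hat g_b(y)-g_b(y)\le Z_b\sqrt{\frac{w_b}{m_b}}+\frac{Z_b}{m_b}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:est}.
\end{IEEEproof}

\begin{lemma}\label{lem:switch}
Let $x(t)$ be the vector used in slot $t$, and let $H$ be the number of epochs that start by slot $T$. Then $R_T\le\sum_{t=1}^T\E\Delta(x(t))+2L^3KH$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:switch}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ub}]
We measure the lack of exploration by the potential
\[
U(x)=\sum_bx_b^*\Big(\frac1{x_b}-1\Big)\ge0,
\]
which satisfies $U(x^0)=K$. Fix $j$ and write $x=x^j$, $x'=x^{j+1}$, $n=n_j$, $\gamma=\gamma_j$ and $\delta=x'-x^*$. First-order optimality in \eqref{eq:arb} gives
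\[
\sum_b\Big(\hat g_b(x_b')+\frac\gamma{4x_b}-\frac\gamma{x_b'}\Big)\delta_b\le0 .
\]
Since $\sum_bx_b^*=B-K$, we have $\sum_b\delta_b/x_b'=K-U(x')$. Put $e_b=\hat g_b(x_b')+\gamma/(4x_b)-g_b(x_b')$. Together with \eqref{eq:curv}, this gives
\begin{equation}\label{eq:vi}
\Delta(x')+\gamma U(x')\le\gamma K+\sum_b\big(-e_b\delta_b-w_b^2\delta_b^2\big).
\end{equation}

Let $\tau=\gamma n=(Bn/K)^{1/3}$. Note that $\tau\ge2^{j/3}$ and $B/\tau^2=\gamma K$. The inequality of arithmetic and geometric means gives
\[
Z_b\sqrt{\frac{w_b}{nx_b}}\le\frac\gamma{4x_b}+\frac{Z_b^2w_b}\tau .
\]
By Lemma~\ref{lem:est}, it follows that
\[
-\frac{Z_b^2w_b}\tau\le e_b\le\frac{Z_b^2w_b}\tau+\Big(\frac\gamma2+\frac{Z_b}n\Big)\frac1{x_b}.
\]
We use the left inequality when $\delta_b\ge0$ and the right one otherwise. The curvature absorbs the part proportional to $w_b$, however small $w_b$ is, because
\[
\frac{Z_b^2}\tau w_b|\delta_b|-w_b^2\delta_b^2\le\frac{Z_b^4}{4\tau^2}.
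\]
When $\delta_b<0$, we have $|\delta_b|\le\min\{1-x_b',x_b^*\}$, and hence
\[
\frac{|\delta_b|}{x_b}=|\delta_b|+|\delta_b|\Big(\frac1{x_b}-1\Big)\le(1-x_b')+x_b^*\Big(\frac1{x_b}-1\Big).
\]
Substituting into \eqref{eq:vi} and using $\sum_b(1-x_b')=K$, we obtain
\[
\Delta(x')+\gamma U(x')\le\frac32\gamma K+\frac\gamma2U(x)+\sum_b\frac{Z_b^4}{4\tau^2}
+\sum_b\frac{Z_b}n(1-x_b')+\sum_b\frac{Z_b}nx_b^*\Big(\frac1{x_b}-1\Big).
\]

Now take expectations given $\mathcal F_{t_j}$, which determines $x$. The first sum has mean at most $CB/\tau^2=C\gamma K$. Since $Z_b\le\tau+Z_b^4/\tau^3$, the second sum is at most $\gamma K+\sum_bZ_b^4/\tau^2$, so it also has mean at most $C\gamma K$. The third has mean at most $CU(x)/n=C\gamma U(x)/\tau$. Therefore
\begin{equation}\label{eq:rec}
\frac{\E\Delta(x^{j+1})}{\gamma_j}+\E U(x^{j+1})\le CK+\Big(\frac12+C2^{-j/3}\Big)\E U(x^j).
\end{equation}
Both terms on the left are nonnegative. The factor in parentheses is at most $3/4$ after a number of epochs that depends only on $\rmax$. As $U(x^0)=K$, it follows that $\sup_j\E U(x^j)\le CK$. Then \eqref{eq:rec} gives $\E\Delta(x^{j+1})\le CK\gamma_j$.

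Epoch $j+1$ has at most $3n_j$ slots, so it contributes at most $CK\gamma_jn_j=C(K^2Bn_j)^{1/3}$ to the sum in Lemma~\ref{lem:switch}. It starts by slot $T$ only if $n_j\le T$. These contributions grow geometrically and total at most $C(K^2BT)^{1/3}$.

For epoch $0$, we have $g_b\le L^2$ and $\sum_b(x_b^0-x_b^*)^+\le K$, so $\Delta(x^0)\le L^2K$. This epoch contributes at most $2L^2K\min\{d,T\}$. Finally, $KH\le K(2+\log_2T)\le C(K^2BT)^{1/3}$. Lemma~\ref{lem:switch} now gives the bound, after restoring the factor $\Nm$.
\end{IEEEproof}

Theorems~\ref{thm:lb} and~\ref{thm:ub} together answer Q1.

\begin{corollary}
If $\Nm\ge3$, $K\le B/2$ and $T\ge C_0(B/K)^{2+3/d}$, then
\[
R_T^*=\Theta\Big(\Nm\big[(K^2BT)^{1/3}+K\min\{d,T\}\big]\Big),
\]
with constants depending only on $\rmax$.
\end{corollary}

In this range $(K^2BT)^{1/3}=O(K\sqrt T)$, and a delay of up to $(BT/K)^{1/3}$ slots does not change the order of the minimax excess.

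\begin{remark}
Narrower classes can be easier. Suppose that the BS minimizes an estimate of $F$ whose marginal costs are in error by at most $\varepsilon_b$. By \eqref{eq:curv}, the minimizer has $\Delta\le\Nm\sum_b\varepsilon_b^2/(4w_b^2)$. If every $w_b$ is bounded away from zero, and $n$ slots give $\E\varepsilon_b^2=O(\log n/n)$ under any schedule, then the same epochs give excess $O(\log^2T)$ for fixed $B$ and $d$. This is why our hard instances let $\rho_b$ shrink with $T$.
\end{remark}

\section{Conclusion}\label{sec:concl}
We have determined the worst-case cost of learning to match the stationary randomized benchmark in the CP model of \cite{ma}. With bounded head counts, staying probabilities bounded away from one, $K\le B/2$ and a long enough horizon, this cost is of order $(K^2BT)^{1/3}$ plus a delay term. ARB attains this rate, whereas LocMW has worst-case excess of order at least $\sqrt T$ when $B\ge4K$.

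These results concern the excess over the benchmark only. ARB does not react to the current ages when it draws areas, so LocMW may have the smaller long-run AoI on a given instance. We leave open whether a Max-Weight policy can attain the cube-root rate. We also leave open the exact dependence on $B$ and $K$ for independent areas and for $K>B/2$.

\appendices
\section{Proof of Lemma~\ref{lem:id}}\label{app:id}
Drop the index $b$. By \eqref{eq:A},
\[
\E A(t+1)=\E N(t+1)+\rho\,\E A(t)-\rho\,\E[u(t)A(t)].
\]
Since $\E N(t)\le\lambda$, induction gives $\E A(t)\le\lambda/(1-\rho)=F(1)$. Summing over $1\le t\le T$ and using $A(1)=N(1)$ gives \eqref{eq:id} with
\[
(1-\rho)E=\sum_{t=1}^T\lambda\rho^t+\E[A(T+1)-N(T+1)].
\]
Both terms on the right lie in $[0,\rho F(1)]$, and $\rho F(1)/(1-\rho)=g(1)$. This proves the lemma.

\section{Proof of Lemma~\ref{lem:hard}}\label{app:hard}
Here $\mu=1+q\le5/4$ and $g_b(1)=\mu\rho_b/(1-\rho_b)^3$. Let $v$ be the value of $g_b(1)$ on $\mathcal G$. Then $\epsilon\le v\le2r$. Outside $\mathcal G$ we have $g_b(1)\le v-\epsilon$, since this expression has derivative at least $1$ in $\rho_b$.

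We first bound the benchmark. As $|\mathcal G|\ge\max\{K,B/3\}$, a randomized policy can broadcast each area of $\mathcal G$ with probability $\eta=K/|\mathcal G|\le3p$ and never broadcast the others. Since $F_b''\le2\mu r^2/(1-r)^4\le4r^2$, Taylor expansion at $1$ gives
\begin{equation}\label{eq:bench}
\CR\le\sum_bF_b(1)-Kv+2r^2K\eta\le\sum_bF_b(1)-Kv+6Kpr^2 .
\end{equation}

Next we bound what feedback can gain. Let $\bar A_b(t)\ge A_b(t)$ be the aggregate age under the same traffic with no broadcasts. Let $\mathcal I_t$ contain the private randomness of the policy and the arrivals and draws that determine the states through slot $t-d$. It determines $u(t)$.

For $t\le d$, Lemma~\ref{lem:id} gives $\E[\bar A_b(t)\mid\mathcal I_t]\le F_b(1)$. For $t>d$, put $s=t-d$. Iterating the conditional means of \eqref{eq:N} and \eqref{eq:A} gives
\begin{align*}
\E[\bar A_b(t)\mid\mathcal I_t]
&=F_b(1)+\rho_b^d\big(\bar A_b(s)-F_b(1)\big)+d\rho_b^d\big(N_b(s)-\lambda_b\big)\\
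&\le F_b(1)+(2r)^d\big(\bar A_b(s)-1\big).
\end{align*}
The inequality uses $F_b(1)\ge\lambda_b\ge1$, $1\le N_b(s)\le\bar A_b(s)$ and $d+1\le2^d$.

Let $\Lambda_b$ be the length of the run of nonzero draws that ends in slot $s-1$ in the lottery of area $b$. Then $\E\Lambda_b\le3r/(1-3r)\le4r$. At most one user in slot $s$ is not a new arrival. If there is one, then $\Lambda_b\ge1$ and its age is at most $\Lambda_b+1\le2\Lambda_b$. Hence
\[
\bar A_b(s)-1\le(\omega_b(s)-1)+2\Lambda_b .
\]
Let $Q=\E\sum_bu_b(t)(\bar A_b(s)-1)$. In case (a), there are only two distinct variables $\Lambda_b$, so $Q\le Bq+16Kr=K(p+16r)$, while $(2r)^d\le\min\{2r,p\}$. In case (b), $Q\le B(q+8r)\le9Kp$ and $(2r)^d\le2r$. In both cases $(2r)^dQ\le18Kpr$.

Since $\rho_b/(1-\rho_b)\le2r$, we obtain for every $t$
\begin{align*}
\sum_b\frac{\rho_b}{1-\rho_b}\E[u_b(t)A_b(t)]
&\le\sum_bg_b(1)\,\E u_b(t)+36Kpr^2\\
&\le K(v-\epsilon)+\epsilon\sum_{b\in\mathcal G}\E u_b(t)+36Kpr^2 .
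\end{align*}
Insert this into \eqref{eq:id}, where $E_b\le4r$, and subtract $T$ times \eqref{eq:bench}. The result is
\[
R_T\ge TK\epsilon(1-\E\phi_{\mathcal G})-42TKpr^2-4Br,
\]
which is the claim.

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}
Drop the indices $b$ and $j$. All expectations and norms are conditional on $\mathcal F_{t_j}$, and sums run over $t_j\le t<t_j+n$. We use the following case of Burkholder's inequality \cite[Theorem~21.1]{burkholder}. A martingale $M$ that starts at zero, has increments bounded by $1$ in absolute value, and has predictable quadratic variation $\langle M\rangle$ satisfies
\begin{equation}\label{eq:burk}
\|M\|_4\le C\big(\|\langle M\rangle\|_2^{1/2}+1\big).
\end{equation}

Let $S=\sum_tN(t)=n\hat\lambda$, and define
\[
M_1=\sum_t\big(N(t+1)-\rho N(t)-\mu\big),\qquad M_2=\sum_t\big(Y(t)-x\rho N(t)\big).
\]
By \eqref{eq:N} and \eqref{eq:Y}, these are martingale sums. Each increment is a $[0,1]$-valued variable minus its conditional mean, so its conditional variance is at most that mean. Thus $\langle M_1\rangle\le S+n\lambda$ and $\langle M_2\rangle\le x\rho S$.

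Telescoping gives $M_1=(1-\rho)(S-n\lambda)+N(t_j+n)-N(t_j)$. It follows that $\E S\le n\lambda+L$ and $|S-n\lambda|\le L(|M_1|+1)$. Hence $\E M_1^2\le2n\lambda+L$ and $\|S\|_2\le C(n\lambda+1)$. Now \eqref{eq:burk} yields
\[
\|S-n\lambda\|_4\le C(\sqrt{n\lambda}+1),\qquad\|M_2\|_4\le C(\sqrt{mw}+1).
\]
Set $\varepsilon=|M_2|/m+\rho|\hat\lambda-\lambda|$. Since $m\le n$ and $\rho^2\lambda\le w$,
\[
\|\varepsilon\|_4\le C\big(\sqrt{w/m}+1/m\big).
\]

We have $\hat w-\rho\hat\lambda=M_2/m$, so $|\hat w-w|\le\varepsilon$. Clipping at $\rmax$ cannot increase the error of $\hat\rho$, so $\hat\lambda|\hat\rho-\rho|\le|M_2|/m$. Consequently
\[
w|\hat\rho-\rho|\le\rho\hat\lambda|\hat\rho-\rho|+\rho|\hat\lambda-\lambda|\le\varepsilon .
\]
On $[0,\rmax]$, the map $\rho\mapsto(1-\rho y)^{-2}$ is bounded by $L^2$ and is $2L^3$-Lipschitz. Therefore
\[
|\hat g(y)-g(y)|\le3L^3\varepsilon=V\big(\sqrt{w/m}+1/m\big),
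\]
where the equality defines $V$, and $\|V\|_4\le C$. Since $\hat g\ge0$, we also have $g(y)-\hat g(y)\le L^2w$. Combining the two bounds gives
\[
g(y)-\hat g(y)\le V\sqrt{w/m}+\min\{V/m,L^2w\}\le\big(V+L\sqrt V\big)\sqrt{w/m}.
\]
The lemma holds with $Z=V+L\sqrt V$.

\section{Proof of Lemma~\ref{lem:switch}}\label{app:switch}
Under ARB, $\E[u_b(t)A_b(t)]=\E[(1-x_b(t))A_b(t)]$. Also, $F_b(y)=F_b(1)-\frac{\rho_b}{1-\rho_b}(1-y)F_b(y)$ for all $y$. By \eqref{eq:id} and $E_b\ge0$,
\begin{equation}\label{eq:sw}
\sum_{t=1}^T\E\big[A_b(t)-F_b(x_b(t))\big]\le\frac{\rho_b}{1-\rho_b}\sum_{t=1}^T\E\Big[(1-x_b(t))\big(F_b(x_b(t))-A_b(t)\big)\Big].
\end{equation}
Within epoch $j$, put $D_k=F_b(x_b^j)-\E[A_b(t_j+k)\mid\mathcal F_{t_j}]$. Then $D_0\le L$. Since $F_b(y)=\lambda_b+\rho_byF_b(y)$,
\[
D_{k+1}=\rho_bx_b^jD_k+\lambda_b-\E[N_b(t_j+k+1)\mid\mathcal F_{t_j}]\le\rho_bD_k^++\rho_b^{k+1}.
\]
By induction, $D_k\le(L+k)\rho_b^k$, and so $\sum_kD_k^+\le2L^2$. Epoch $j$, whether complete or not, therefore contributes at most $2L^3\E[1-x_b^j]$ to the right side of \eqref{eq:sw}. Summing over the areas gives $2L^3K$ per epoch, which proves the lemma.

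\end{document}
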